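\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE\bf Near-Minimal L2-Consistent Data-Transmission:\\ A Doubly Logarithmic Bicriteria Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many scalar messages a linear, time-triggered controller must send from sensors to actuators to keep a finite-horizon L2 gain below $\gamma$. Aspeel, Bako and Ozay identified the minimum $r^*$ with the value of a rank minimization problem, which they solved heuristically. We give a method with a guarantee. For every feasible instance and every $\epsilon\in(0,1]$, two semidefinite programs and polynomially many matrix decompositions produce a controller with gain at most $(1+\epsilon)\gamma$ and $O(\epsilon^{-1}\log\log\kappa)\,r^*$ transmissions. Here $\kappa\geq4$ is any bound on the open-loop gain divided by $\gamma$. When the state weight and the noise matrix are nonsingular, $\kappa$ may instead bound a one-step condition number, even if the plant is unstable. The ratio has no other dependence on the horizon or the dimensions. We also show that approximating both the gain and the number of transmissions within some constant factor is NP-hard, even for bounded $\kappa$.
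\end{abstract}

\section{INTRODUCTION}

When a feedback loop is closed over a network, each message consumes bandwidth and energy. If both ends of the link can compute, the designer chooses what is sent as well as when it is sent. A natural goal is to make these choices so that a required level of disturbance attenuation is reached with few messages.

This work treats that goal for a linear plant with an L2 gain specification. We ask how close to the smallest number of messages a tractable design method can be guaranteed to come.

\subsubsection{Related works}

Schedules for sending the whole state under an L2 criterion are studied in \cite{balaghi,antunes}. For controllers split into an encoder and a decoder, it is shown in \cite{lowrank} that the number of scalar messages needed is the rank of the controller matrix.

Our starting point is the work of Aspeel, Bako and Ozay \cite{source}. Their Theorem~1 expresses the minimum number of transmissions under an L2 constraint as a minimum rank over a convex set. They apply a nuclear norm heuristic, truncate its output with an approximate causal factorization, and bound the resulting loss in gain. A multi-agent extension is given in \cite{yang}. These works do not bound the number of messages produced by the heuristic in terms of the optimum. Recovery theorems for the nuclear norm, such as \cite{recht}, require restricted isometry properties that are not known in this setting.

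Another line of work counts bits instead of real messages \cite{tatikonda,malik}. The quantity $H$ in our bounds is a finite-horizon analogue of the entropy in the data-rate theorem.

We borrow several tools. Decoders are built with the completion argument behind Arveson's distance formula \cite{arveson,parrott}. Adding a direction whenever a residual becomes too large is an idea from online principal component analysis \cite{karnin}. Counting the added directions with a determinant is familiar from online row sampling \cite{cohen}, where it gives bounds logarithmic in a condition number. Our two new ingredients are a look-ahead rule that chooses each direction at one of doubly logarithmically many scales, and a comparison of each scale with the unknown optimal causal design.

\subsubsection{Contributions}

First, we give an approximate causal factorization whose band is within a doubly logarithmic factor of the smallest one, at the price of a constant factor in the error (Theorem~\ref{thm:factor}).

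Second, we turn \cite[Theorem~1]{source} into a synthesis method with a guarantee (Theorem~\ref{thm:main}). If $r^*\geq1$ transmissions are optimal for the gain $\gamma$, the method reaches the gain $(1+\epsilon)\gamma$ with at most
\[
\frac{630}{\epsilon}\Big(1+\log_+\frac{H}{r^*}\Big)r^*
\]
transmissions, where $H$ is defined in \eqref{eq:H}. We prove that $H/r^*\leq\log\kappa$ for a condition number $\kappa$. This number is bounded independently of the horizon if the plant is stable, or if the state weight and the noise matrix are nonsingular. Convex side constraints are allowed, and are met up to $\epsilon\gamma$.

Third, we prove two limits (Theorem~\ref{thm:hard}). Unless $\mathrm{P}=\mathrm{NP}$, the ratio cannot tend to one as $\epsilon\to0$, and with side constraints it must grow like $1/\epsilon$.

\subsubsection{Notation}

We write $\|\cdot\|$ for the Euclidean and induced 2-norms, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_1\geq\sigma_2\geq\cdots$ for singular values, padded with zeros. Logarithms are in base two, and $\log_+a=\log\max\{1,a\}$. The orthogonal complement of $\mathcal V$ in $\mathcal U$ is $\mathcal U\ominus\mathcal V$.

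Signals are split into blocks indexed by $0,\dots,T$, whose sizes may differ. The projection $\Pi_t$ keeps blocks $0,\dots,t$, and $\Pi_{-1}=0$. A matrix $\X$ is \emph{causal} if it is block-lower triangular, that is, if $\Pi_t\X=\Pi_t\X\Pi_t$ for all $t$.

\section{PROBLEM STATEMENT}

The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+Dw_t,
\end{equation}
with $x_t\in\R^{n_x}$ and horizon $T$. A controller with $r$ transmissions, at fixed times $0\leq t_1\leq\dots\leq t_r\leq T$, has the form
\begin{equation}\label{eq:controller}
m_k=\sum_{\tau\leq t_k}e_{(k,\tau)}^\top x_\tau\in\R,\qquad
u_t=\sum_{k:\,t_k\leq t}d_{(t,k)}m_k.
\end{equation}
Let $\mathbf w=(x_0,w_0,\dots,w_{T-1})$, and let $\mathbf x,\mathbf u$ stack the states and inputs at times $0,\dots,T$. Given $Q,R\succeq0$, let $\mathcal A,\mathcal B,\mathcal Q,\mathcal R$ be block diagonal with $T+1$ copies of $A,B,Q,R$. Let $\cD=\operatorname{blkdiag}(I,D,\dots,D)$ and let $Z$ be the block downshift. The output $\mathbf z=(\mathcal Q^{1/2}\mathbf x,\mathcal R^{1/2}\mathbf u)$ equals $\G\mathbf w+\M\mathbf u$, where
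\begin{align*}
\G&=\begin{bmatrix}\mathcal Q^{1/2}(I-Z\mathcal A)^{-1}\cD\\0\end{bmatrix},\\
\M&=\begin{bmatrix}\mathcal Q^{1/2}(I-Z\mathcal A)^{-1}Z\mathcal B\\ \mathcal R^{1/2}\end{bmatrix}.
\end{align*}
The \emph{gain} of a controller is the norm of its closed-loop map $\mathbf w\mapsto\mathbf z$. The initial state thus counts as a disturbance, as it does in the convex program of \cite[Theorem~1]{source}. Restricting $w_t$ to $(\ker D)^\perp$ changes no gain, so we assume that $D$ has full column rank.

\begin{problem}\label{prob}
Given $\gamma>0$ and a closed convex set $\mathcal C$, find the least number $r^*$ of transmissions of a controller \eqref{eq:controller} whose closed-loop map has norm at most $\gamma$ and lies in $\mathcal C$.
\end{problem}

The problem of \cite{source} is the case without side constraints, in which $\mathcal C$ is the whole space. We assume throughout that Problem~\ref{prob} is feasible. Our bounds involve the \emph{entropy at level $\gamma$},
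\begin{equation}\label{eq:H}
H=\sum_i\log_+\frac{\sigma_i(\G)}{\gamma}.
\end{equation}

\begin{remark}
We treat semidefinite programs (SDPs) and standard matrix decompositions as exact operations. Rounding errors are not analyzed.
\end{remark}

\section{REDUCTION TO CAUSAL APPROXIMATION}

This section prepares two tools. Subsection~\ref{sec:iso} chooses coordinates in which the closed loop does not amplify approximation errors. Subsection~\ref{sec:dec} reduces the approximation of a causal matrix to the choice of an encoder.

\subsection{Isometric parametrization}\label{sec:iso}

We use the following fact from \cite[Theorem~1 and its proof]{source}. The closed-loop maps achievable with at most $r$ transmissions are exactly $\G+\M\Phi_u\cD$, with $\Phi_u$ causal and of rank at most $r$. Given $\Phi_u$, the controller is obtained by applying the causal factorization of \cite{lowrank} to $\K=\Phi_u\Phi_x^{-1}$, where $\Phi_x=(I-Z\mathcal A)^{-1}(I+Z\mathcal B\Phi_u)$.

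\begin{lemma}\label{lem:iso}
One can compute a matrix $\J$ with orthonormal columns such that the closed-loop maps achievable with at most $r$ transmissions are exactly $\G+\J\X$, with $\X$ causal and $\rank\X\leq r$.
\end{lemma}
\begin{proof}
Let $\mathcal M_t$ be the span of block columns $t,\dots,T$ of $\M$, and $\mathcal M_{T+1}=\{0\}$. Let block column $t$ of $\J$ be an orthonormal basis of $\mathcal M_t\ominus\mathcal M_{t+1}$. Then $\J^\top\M$ is causal, $\J\J^\top\M=\M$, and $\J=\M\Xi$ for some causal $\Xi$. Given $\Phi_u$, take $\X=\J^\top\M\Phi_u\cD$. Given $\X$, take $\Phi_u=\Xi\X\cD^\dagger$, where $\cD^\dagger$ is a block-diagonal left inverse of $\cD$. Both substitutions preserve causality, do not increase the rank, and give $\J\X=\M\Phi_u\cD$.
\end{proof}

Hence $r^*$ is the least rank in the compact convex set
\[
\mathcal X=\{\X\text{ causal}:\ \|\G+\J\X\|\leq\gamma,\ \G+\J\X\in\mathcal C\}.
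\]
Since $\J$ is an isometry, $\mathcal X$ has diameter at most $2\gamma$.

\subsection{From encoder to decoder}\label{sec:dec}

An \emph{encoder of band $\rho$} is a list of vectors $e_1,\dots,e_\rho$ and times $t_1\leq\dots\leq t_\rho$ with $\Pi_{t_k}e_k=e_k$. The inputs that it has not detected by time $t$ form the subspace
\[
\cN_t=\{u:\ e_k^\top u=0\text{ whenever }t_k\leq t\}.
\]
The next lemma is a form of Arveson's distance formula \cite{arveson}. Its proof uses Parrott's theorem \cite{parrott}: if one block of a $2\times2$ block matrix is free, and the fully specified block row and block column both have norm at most $\theta$, then an explicit choice of the free block gives a matrix of norm at most $\theta$.

\begin{lemma}\label{lem:decoder}
Let $\X$ be causal. Suppose an encoder of band $\rho$ satisfies $\|\Pi_t\X u\|\leq\theta\|u\|$ for all $t$ and all $u\in\cN_t$. Then one can compute a causal $\X'$ with $\rank\X'\leq\rho$ and $\|\X-\X'\|\leq\theta$.
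\end{lemma}
\begin{proof}
We construct $\Delta$ with $\|\Delta\|\leq\theta$ and $\Pi_t\Delta=\Pi_t\X$ on $\cN_t$ for every $t$. Set $\Delta=\X$ on $\cN_T$. To extend $\Delta$ from $\cN_t$ to $\cN_{t-1}$, impose $\Pi_{t-1}\Delta=\Pi_{t-1}\X$ on $\cN_{t-1}$. This agrees with the values already chosen. Only $(I-\Pi_{t-1})\Delta$ on $\cN_{t-1}\ominus\cN_t$ remains free, and Parrott's theorem supplies it. The process ends on $\cN_{-1}$, which is the whole space.

Let $\X'=\X-\Delta$. Since $\Pi_t\X'$ vanishes on $\cN_t$, its rows are combinations of the $e_k^\top$ with $t_k\leq t$. This gives both causality and the rank bound.
\end{proof}

The coefficients of these combinations form the decoder of a $\theta$-causal factorization in the sense of \cite{source}. As a first application, we truncate a causal matrix with a greedy rule in the spirit of \cite{karnin}.

\begin{lemma}\label{lem:trunc}
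For any causal $\X$ and $\delta>0$, one can compute a causal $\X'$ with $\|\X-\X'\|\leq\delta$ and $\rank\X'\leq\|\X\|_*/\delta$.
\end{lemma}
\begin{proof}
Go through $t=0,\dots,T$, and let $N$ be the projector onto the orthogonal complement of the vectors selected so far. While $\|\Pi_t\X N\|>\delta$, take the largest singular value $s_k$ of $\Pi_t\X N$, with unit left and right singular vectors $y_k$ and $e_k$, and select $e_k$ with time $t_k=t$. Then
\[
s_ky_k=\Pi_{t_k}\X e_k,\qquad s_ke_k=N\X^\top y_k .
\]
The second identity shows that the $e_k$ are orthonormal and, by induction, that $\Pi_{t_k}e_k=e_k$. For $l>k$ we have $s_ly_k^\top y_l=y_k^\top\X e_l=s_ke_k^\top e_l=0$, so the $y_k$ are orthonormal too. The band $\rho$ therefore satisfies $\rho\delta\leq\sum_ky_k^\top\X e_k\leq\|\X\|_*$. Now apply Lemma~\ref{lem:decoder}.
\end{proof}

\section{FACTORIZATION WITH LOOK-AHEAD}

Lemma~\ref{lem:trunc} is weak when $\|\X\|$ is large. In this section, we compare the band with the least rank of a causal matrix within distance one of $\X$.

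This rank is not determined by the number of large singular values. For example, with scalar blocks, $\X=(\frac12I-2Z)^{-1}$ has at most one singular value above $2/3$, because $\|\X^{-1}v\|\geq\frac32\|v\|$ whenever the last entry of $v$ is zero. Yet its diagonal entries equal $2$, so every causal matrix within distance one of it is invertible.

\subsection{The algorithm}

Fix a causal $\X$. Define $L_t=I+\X^\top\Pi_t\X$ and $U_t=I+S_t$, where
\[
w^\top S_tw=\min\{\|v\|^2+\|\X v\|^2:\ \Pi_tv=\Pi_tw\}.
\]
Thus $S_t$ is a Schur complement of $I+\X^\top\X$, padded with zeros. The matrix $L_t$ measures the effect that an input has already had. The matrix $U_t$ also looks ahead, to effects that later inputs cannot cheaply cancel.

Both sequences are nondecreasing in $t$, both matrices commute with $\Pi_t$, and causality gives
\begin{equation}\label{eq:LU}
I\preceq L_t\preceq U_t\preceq U_T=2I+\X^\top\X.
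\end{equation}
For $\lambda>0$, we combine them in the parallel sum
\[
C_{t,\lambda}=\big(\lambda^{-1}L_t^{-1}+\lambda U_t^{-1}\big)^{-1}.
\]
This matrix is also nondecreasing in $t$ and commutes with $\Pi_t$. The variational formula for parallel sums \cite{anderson} reads
\begin{equation}\label{eq:var}
u^\top C_{t,\lambda}u=\min_{v+\bar v=u}\big(\lambda^{-1}v^\top U_tv+\lambda\,\bar v^\top L_t\bar v\big).
\end{equation}
In particular,
\begin{equation}\label{eq:Cbounds}
C_{t,\lambda}\preceq\lambda L_t,\qquad C_{t,\lambda}\preceq\lambda^{-1}U_t .
\end{equation}

Algorithm~\ref{alg} adds a message only when an undetected input $u$ has produced a large output. The message is $C_{t,\lambda}u$, where the \emph{level} $\lambda$ is found by repeated squaring. The look-ahead uses only the matrix $\X$, so it is done offline.

\begin{algorithm}
\small
\caption{Encoder with look-ahead}\label{alg}
\begin{algorithmic}[1]
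\Require A causal matrix $\X$
\State Let $\E$ be a matrix with no rows
\For{$t=0,\dots,T$}
\While{some $u\in\ker\E$ has $\|\Pi_t\X u\|>16\|u\|$}
\State $u\gets\Pi_tu$, $\lambda\gets16$
\While{$u^\top C_{t,\lambda^2}u>u^\top C_{t,\lambda}u$}
\State $\lambda\gets\lambda^2$
\EndWhile
\State Append the row $(C_{t,\lambda}u)^\top$ to $\E$, with time $t$
\EndWhile
\EndFor
\State \Return the rows of $\E$ and their times
\end{algorithmic}
\end{algorithm}

Let us check that the algorithm is well defined. By induction, the rows present at time $t$ are supported on blocks $0,\dots,t$. Replacing $u$ by $\Pi_tu$ therefore preserves the condition of line~3, and the new row has the required support. It is not orthogonal to $u$, so it is independent of the earlier rows. The number of rows is thus at most the number of columns of $\X$.

By \eqref{eq:LU}, we have $C_{t,16}\succeq\frac{16}{257}L_t$. Hence, throughout the inner loop,
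\begin{equation}\label{eq:large}
u^\top C_{t,\lambda}u\geq u^\top C_{t,16}u>16\|u\|^2 .
\end{equation}
With \eqref{eq:Cbounds}, this forces $\lambda\leq2+\|\X\|^2$. The inner loop therefore runs at most $\log\log(2+\|\X\|^2)$ times.

\subsection{Bound on the band}

\begin{theorem}\label{thm:factor}
Let $\X$ be causal and $H_\X=\sum_i\log_+\sigma_i(\X)$. Suppose that $\|\X-\X^*\|\leq1$ for some causal $\X^*$ of rank $r\geq1$. Then Algorithm~\ref{alg} and Lemma~\ref{lem:decoder}, which use neither $\X^*$ nor $r$, give a causal $\X'$ with $\|\X-\X'\|\leq16$ and
\[
\rank\X'\leq\big(17+15\log_+(H_\X/r)\big)\,r .
\]
The band of the encoder obeys the same bound.
\end{theorem}

The proof rests on two lemmas. The first shows that $\X^*$ yields a sequence that lies between $L_t$ and $U_t$, up to constants, and makes only $r$ jumps of rank one.

\begin{lemma}\label{lem:sandwich}
Under the assumptions of Theorem~\ref{thm:factor}, there are vectors $p_1,\dots,p_r$ and times $\tau_1,\dots,\tau_r$ such that $P_t=\sum_{i:\tau_i\leq t}p_ip_i^\top$ satisfies, for all $t$,
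\[
L_t\preceq2P_t+3I,\quad P_t\preceq2U_t,\quad U_T\preceq2P_T+4I.
\]
\end{lemma}
\begin{proof}
Let $\mathcal V_t=\operatorname{range}\X^*\cap\ker\Pi_t$ for $t=-1,\dots,T$. These spaces decrease from $\operatorname{range}\X^*$ to $\{0\}$. Choose an orthonormal basis $q_1,\dots,q_r$ of $\operatorname{range}\X^*$ with $q_i\in\mathcal V_{\tau_i-1}\ominus\mathcal V_{\tau_i}$, and set $p_i=(\X^*)^\top q_i$. Then
\[
w^\top P_tw=\operatorname{dist}(\X^*w,\mathcal V_t)^2 .
\]
Since $\mathcal V_t\subseteq\ker\Pi_t$, this is at least $\|\Pi_t\X^*w\|^2$. It follows that $\|\Pi_t\X w\|^2\leq2w^\top P_tw+2\|w\|^2$, which is the first inequality. The third follows because $U_T=I+L_T$.

If $\Pi_tv=\Pi_tw$, then $\X^*(w-v)\in\mathcal V_t$ by causality. Hence $w^\top P_tw\leq\|\X^*v\|^2\leq2\|\X v\|^2+2\|v\|^2$. Minimizing over $v$ gives $P_t\preceq2S_t\preceq2U_t$.
\end{proof}

Now fix a level $\lambda\geq16$. Let $u_1,\dots,u_n$ be the vectors $u$ for which Algorithm~\ref{alg} appends a row at this level, in order, and let $t_1,\dots,t_n$ be their times. Rescale them so that $u_k^\top C_{t_k,\lambda}u_k=1$, and set
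\[
c_k=C_{t_k,\lambda}u_k,\qquad V_k=\sum_{l\leq k}c_lc_l^\top,\qquad V_0=0 .
\]
Each $u_k$ is orthogonal to the earlier rows, so $V_{k-1}u_k=0$. For $P,V\succeq0$, define the potential
\[
\Psi(P,V)=\frac{\det(\Omega_P+2\lambda^3V)}{\det\Omega_P},\qquad \Omega_P=P+10\lambda^2I .
\]
The second lemma shows that each message at level $\lambda$ multiplies this potential by at least a constant times $\lambda$.

\begin{lemma}\label{lem:gain}
For each $k$, we have $V_k\preceq C_{t_k,\lambda}$. Moreover, if $0\preceq P\preceq2U_{t_k}$, then
\[
\frac{\Psi(P,V_k)}{\Psi(P,V_{k-1})}\geq1+\frac{3\lambda}{8}\geq\frac85\sqrt\lambda .
\]
\end{lemma}
\begin{proof}
Write $t=t_k$. By induction and monotonicity in time, $\Gamma=C_{t,\lambda}-V_{k-1}\succeq0$. Since $\Gamma u_k=c_k$ and $u_k^\top\Gamma u_k=1$, the Cauchy--Schwarz inequality gives $c_kc_k^\top\preceq\Gamma$. This proves the first claim.

The inner loop stopped at $\lambda$, so $u_k^\top C_{t,\lambda^2}u_k\leq1$. By \eqref{eq:var}, we can write $u_k=v+\bar v$ with
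\begin{equation}\label{eq:split}
\lambda^{-2}v^\top U_tv+\lambda^2\bar v^\top L_t\bar v\leq1 .
\end{equation}
We need three estimates on $v$.
\begin{enumerate}
\item We have $\|u_k\|\leq1/4$ by \eqref{eq:large}, and $\|\bar v\|\leq1/16$ by \eqref{eq:split}. Hence $\|v\|\leq5/16$ and $10\|v\|^2\leq1$.
\item Since $c_kc_k^\top\preceq\lambda L_t$, we have $(c_k^\top\bar v)^2\leq1/\lambda\leq1/16$. Hence $c_k^\top v=1-c_k^\top\bar v\geq3/4$.
\item Since $V_{k-1}u_k=0$, we have $v^\top V_{k-1}v=\bar v^\top V_{k-1}\bar v\leq\lambda\bar v^\top L_t\bar v$.
\end{enumerate}
Let $W=\Omega_P+2\lambda^3V_{k-1}$. The first and third estimates, together with \eqref{eq:split}, give
\[
v^\top Wv\leq2v^\top U_tv+\lambda^2+2\lambda^4\bar v^\top L_t\bar v\leq3\lambda^2 .
\]
By the matrix determinant lemma and Cauchy--Schwarz, the ratio of potentials is
\[
1+2\lambda^3c_k^\top W^{-1}c_k\geq1+2\lambda^3\frac{(c_k^\top v)^2}{v^\top Wv}\geq1+\frac{3\lambda}{8}.
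\]
Finally, $\frac38a^2-\frac85a+1$ is positive at $a=4$ and increasing for $a\geq4$. Taking $a=\sqrt\lambda$ gives the last inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
The stopping rule in line~3 is the hypothesis of Lemma~\ref{lem:decoder} with $\theta=16$. It remains to bound the band. We bound the number $n$ of rows at a fixed level $\lambda$ in two ways, and then sum over the levels.

\emph{Step 1: the final potential.} For $P\succeq0$, let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of $2\lambda^3\Omega_P^{-1}V_n$. At most $n$ of them are nonzero, and $\Psi(P,V_n)=\prod_i(1+\mu_i)$. Lemma~\ref{lem:gain} and \eqref{eq:Cbounds} give
\begin{equation}\label{eq:Vn}
2\lambda^3V_n\preceq2\lambda^2U_T=2\lambda^2(2I+\X^\top\X).
\end{equation}
Since $\Omega_P\succeq10\lambda^2I$, the min-max principle yields $\mu_i\leq(2+\sigma_i(\X)^2)/5$. Therefore
\begin{equation}\label{eq:mu}
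1+\mu_i\leq\tfrac85\max\{1,\sigma_i(\X)^2\}.
\end{equation}

\emph{Step 2: comparison with the entropy.} Take $P=0$. Lemma~\ref{lem:gain} and \eqref{eq:mu} give
\[
(\tfrac85\sqrt\lambda)^n\leq\Psi(0,V_n)\leq(\tfrac85)^n2^{2H_\X}.
\]
Hence $n\leq4H_\X/\log\lambda$.

\emph{Step 3: comparison with $\X^*$.} Start from $P=V=0$, where $\Psi=1$. For $t=0,\dots,T$, first add to $P$ the terms $p_ip_i^\top$ with $\tau_i=t$, and then add to $V$ the terms $c_kc_k^\top$ with $t_k=t$, one term at a time.

When $V$ is updated, $P=P_t\preceq2U_t$. By Lemma~\ref{lem:gain}, $\Psi$ is then multiplied by at least $\frac85\sqrt\lambda$.

Just before $P$ is updated at time $t$, either $V=0$ or
\[
V\preceq\lambda L_{t-1}\preceq\lambda(2P_{t-1}+3I)\preceq2\lambda\Omega_P .
\]
In both cases $\Omega_P+2\lambda^3V\preceq(1+4\lambda^4)\Omega_P$. The update thus multiplies $\Psi$ by
\[
\frac{1+p_i^\top(\Omega_P+2\lambda^3V)^{-1}p_i}{1+p_i^\top\Omega_P^{-1}p_i}\geq\frac1{1+4\lambda^4},
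\]
however large $p_i$ is. Altogether,
\[
\Psi(P_T,V_n)\geq(\tfrac85\sqrt\lambda)^n(1+4\lambda^4)^{-r}.
\]

For an upper bound, \eqref{eq:Vn} and Lemma~\ref{lem:sandwich} give $2\lambda^3V_n\preceq4\lambda^2\Omega_{P_T}$, so $\mu_i\leq4\lambda^2$ for all $i$ when $P=P_T$. For $i>r$ we have $\sigma_i(\X)\leq1$, and \eqref{eq:mu} gives $1+\mu_i\leq8/5$. Hence
\[
\Psi(P_T,V_n)\leq(1+4\lambda^2)^r(\tfrac85)^n .
\]
Comparing the two bounds gives $\lambda^{n/2}\leq(25\lambda^6)^r\leq\lambda^{15r/2}$, since $\lambda\geq16$. Thus $n\leq15r$.

\emph{Step 4: summation.} The levels are $\lambda=16^{2^j}$, $j\geq0$. By Steps 2 and 3, level $j$ has at most $\min\{15r,2^{-j}H_\X\}$ rows. With $j_0=\lceil\log_+(H_\X/r)\rceil$, the band is at most
\[
15rj_0+2^{1-j_0}H_\X\leq15r\big(1+\log_+(H_\X/r)\big)+2r.\qedhere
\]
\end{proof}

\section{FROM FACTORIZATION TO SYNTHESIS}

Theorem~\ref{thm:factor} loses a constant factor in the error. Subsection~\ref{sec:recenter} reduces the loss in gain to $1+\epsilon$. Subsection~\ref{sec:entropy} then bounds $H/r^*$ in terms of the plant.

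\subsection{Recentering the nuclear norm}\label{sec:recenter}

The nuclear norm of a matrix is at most its rank times its norm. It is therefore a good proxy for the rank when the norm is of order $\gamma$. We arrange this by moving the origin to a low-rank matrix near $\mathcal X$.

If $0\in\mathcal X$, no transmission is needed. Otherwise, we use the following procedure.
\begin{enumerate}
\item Find any $\X_0\in\mathcal X$.
\item Apply Theorem~\ref{thm:factor} to $\X_0/(2\gamma)$, and multiply the result by $2\gamma$ to obtain $\X_1$.
\item Find $\X_2\in\mathcal X$ minimizing $\|\X_2-\X_1\|_*$.
\item Apply Lemma~\ref{lem:trunc} to $\X_2-\X_1$ with $\delta=\epsilon\gamma$ to obtain $\X_3$. Implement $\X_1+\X_3$ through Lemma~\ref{lem:iso}.
\end{enumerate}
If there are no side constraints, or if $\mathcal C$ is given by linear matrix inequalities, steps 1 and 3 are SDPs of size polynomial in $T$ and in the size of the data. The other steps use polynomially many matrix decompositions. We can now state the main result.

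\begin{theorem}\label{thm:main}
Suppose that Problem~\ref{prob} is feasible with $r^*\geq1$, and let $\epsilon\in(0,1]$. The procedure returns a controller \eqref{eq:controller} with
\[
r\leq\frac{630}{\epsilon}\Big(1+\log_+\frac{H}{r^*}\Big)r^*
\]
transmissions. Its closed-loop map is within $\epsilon\gamma$, in induced norm, of a closed-loop map that satisfies all the constraints of Problem~\ref{prob}. In particular, its gain is at most $(1+\epsilon)\gamma$.
\end{theorem}
\begin{proof}
We have $\X_2\in\mathcal X$ and $\|\X_1+\X_3-\X_2\|\leq\epsilon\gamma$. Since $\J$ is an isometry, the claims on the closed-loop map follow.

Let $\X^*\in\mathcal X$ have rank $r^*$. Then $\|\X_0-\X^*\|\leq2\gamma$, so Theorem~\ref{thm:factor} applies in step~2. Moreover,
\[
\sigma_i(\X_0)\leq\sigma_i(\G)+\gamma\leq2\max\{\sigma_i(\G),\gamma\},
\]
which gives $H_{\X_0/(2\gamma)}\leq H$. With $\ell=\log_+(H/r^*)$ and $\rho=\rank\X_1$, we obtain
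\[
\|\X_0-\X_1\|\leq32\gamma,\qquad\rho\leq(17+15\ell)r^* .
\]
The matrix $\X^*-\X_1$ has norm at most $34\gamma$ and rank at most $r^*+\rho$. By the choice of $\X_2$,
\[
\|\X_2-\X_1\|_*\leq\|\X^*-\X_1\|_*\leq34\gamma(r^*+\rho).
\]
Lemma~\ref{lem:trunc} now gives
\[
r\leq\rho+\frac{34(r^*+\rho)}{\epsilon}\leq\frac{(629+525\ell)r^*}{\epsilon}.\qedhere
\]
\end{proof}

\begin{remark}
Without recentering, that is, with $\X_1=0$, the same argument gives only the ratio $(1+\|\G\|/\gamma)/\epsilon$. Note also that the truncation error enters the gain additively, with no counterpart of the factor $\sum_{t\leq T}(\|Z\mathcal B\|\epsilon)^t$ in \cite[Theorem~3]{source}. If the gain must not exceed $\gamma$, one can run the procedure at $\gamma/(1+\epsilon)$, provided that level is feasible. The comparison is then with the optimum at that level.
\end{remark}

\subsection{Entropy per transmission}\label{sec:entropy}

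Let $\kappa_1=\|\G\|/\gamma$. If $Q\succ0$ and $D$ is invertible, let
\[
\kappa_2=\gamma\,(1+\|A\|)\,\|Q^{-1/2}\|\max\{1,\|D^{-1}\|\},
\]
and otherwise let $\kappa_2=\infty$.

\begin{proposition}\label{prop:H}
If Problem~\ref{prob} is feasible, then
\[
H\leq r^*\log_+\min\{\kappa_1,\kappa_2\}.
\]
\end{proposition}
\begin{proof}
The matrix $\G$ is within $\gamma$ of a matrix of rank $r^*$. At most $r^*$ terms of \eqref{eq:H} are therefore nonzero, and each is at most $\log_+\kappa_1$.

For $\kappa_2$, we use a finite-horizon form of Bode's sensitivity argument. The matrix $\G_x=\mathcal Q^{1/2}(I-Z\mathcal A)^{-1}\cD$ is invertible and has the same singular values as $\G$. Under an optimal controller, the map $\mathbf w\mapsto\mathcal Q^{1/2}\mathbf x$ is $\G_x\Theta$, where
\[
\Theta=I+\cD^{-1}Z\mathcal B\Phi_u\cD .
\]
The matrix $\Theta-I$ is strictly block-lower triangular and has rank at most $r^*$. Hence $\det\Theta=1$, and $\Theta$ has at most $r^*$ singular values above one. From $\|\G_x\Theta\|\leq\gamma$ we get $\sigma_i(\G)\leq\gamma\sigma_i(\Theta^{-1})$ and $\|\Theta\|\leq\gamma\|\G_x^{-1}\|\leq\kappa_2$. Thus
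\[
H\leq\sum_i\log_+\sigma_i(\Theta^{-1})=\sum_i\log_+\sigma_i(\Theta)\leq r^*\log_+\kappa_2,
\]
where the equality uses $\det\Theta=1$.
\end{proof}

\begin{corollary}\label{cor}
For any $\kappa\geq\max\{4,\min\{\kappa_1,\kappa_2\}\}$, the controller of Theorem~\ref{thm:main} uses at most $630\,\epsilon^{-1}(1+\log\log\kappa)\,r^*$ transmissions.
\end{corollary}

If $A$ is Schur stable, then $\kappa_1$ is bounded uniformly in $T$. The number $\kappa_2$ does not involve $T$ at all, and it does not require stability. For the double integrator benchmark of \cite{source}, $\kappa_2<20$.

\begin{remark}
The ratio also stays bounded in $T$ for any fixed plant that needs to communicate persistently. Suppose that, from $x_0=0$, the open-loop gain over $h$ steps exceeds $\gamma$, and let $T\geq h$. Every window $\{s+1,\dots,s+h\}\subseteq\{1,\dots,T\}$ must contain a transmission, since otherwise a disturbance starting with $w_s$ meets no control within it. Hence $r^*\geq\lfloor T/h\rfloor\geq(T+1)/(2h)$.

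Let $c=\|Q^{1/2}\|\|\cD\|/\gamma$. The singular values $s_i$ of $I-Z\mathcal A$ have product one, so $H\leq\sum_i\log_+(c/s_i)=\sum_i\log\max\{c,s_i\}$. It follows that
\[
H/r^*\leq2hn_x\log\max\{c,1+\|A\|\}.
\]
\end{remark}

\section{HARDNESS OF APPROXIMATION}

General rank minimization is NP-hard, but this does not settle the complexity of Problem~\ref{prob}, whose constraint comes from a time-invariant plant. In this section, we show that some loss is unavoidable even for bounded $\kappa$.

We use two known facts about the minimum size $\nu$ of a vertex cover. On cubic graphs, $\nu$ is NP-hard to approximate within some constant factor larger than one \cite{alimonti}. On $k$-uniform hypergraphs with $k\geq3$, it is NP-hard to approximate within any constant factor below $k-1$ \cite{dinur}.

\begin{theorem}\label{thm:hard}
The following tasks are NP-hard for feasible instances of Problem~\ref{prob} with rational data and $T$ written in unary.
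\begin{enumerate}
\item For some absolute constant $\beta>0$, find a controller with gain at most $(1+\beta)\gamma$ and at most $(1+\beta)r^*$ transmissions. This holds without side constraints, with $A$ nilpotent and $\kappa_1\leq5$.
\item For any fixed integer $k\geq3$, $0<\epsilon<1/k$ and $1\leq c<k-1$, find a controller with at most $cr^*$ transmissions whose closed-loop map is within $\epsilon\gamma$ of a feasible one. This holds with $\mathcal C$ a polytope and $H=0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
Take a cubic graph with $n$ vertices. It has $3n/2$ edges, so $\nu\geq n/2$. Let $T=4n$. Fix a rational $\beta>0$ small enough that $\delta=(1+\beta)^4-1\leq4/9$.

\emph{The signal to be cancelled.} We define linear forms $a_t,b_t$ of $\xi\in\R^n$ for $0\leq t<T$. For $t<n$, let $a_t=0$ and $b_t=\xi_{t+1}$. Assign the remaining times to the edges, two consecutive times each. For the edge $\{i,j\}$, let $(a_t,b_t)=(\xi_i-\xi_j,\xi_i+\xi_j)$ at its first time, and exchange the two forms at its second time.

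Let $\omega=(\xi,\eta_0,\dots,\eta_{T-1})$, where $\xi$ belongs to block $0$ and $\eta_t\in\R$ to block $t$. Let $\Y$ be the causal map from $\omega$ to $(y_t)_{t<T}$, where
\[
y_t=\Big(\frac{4a_t+5\eta_t}{3},\ b_t\Big),\quad\text{and set}\quad s_t=\frac{5a_t+4\eta_t}{3}.
\]
We have $\sum_ta_t^2=6\|\xi\|^2$ and $\sum_tb_t^2=7\|\xi\|^2$. Hence $\|\Y\|^2\leq\frac{32}{3}+7+\frac{25}{9}<25$. The identity $\eta_t^2-\|y_t\|^2=a_t^2-b_t^2-s_t^2$ gives
\begin{equation}\label{eq:balance}
\|\Pi_t\omega\|^2-\|\Pi_t\Y\omega\|^2=\varphi_t(\xi)-\sum_{\tau\leq t}s_\tau^2 .
\end{equation}
Here $\varphi_t=\sum_{i>t+1}\xi_i^2$ for $t<n$, $\varphi_t=-4\xi_i\xi_j$ at the first time of the edge $\{i,j\}$, and $\varphi_t=0$ at its second time.

\emph{The plant.} Let $O\xi\in\R^{2T}$ stack the pairs $(4a_t/3,b_t)$. Let $F$ extract the first pair of a vector, and let $\Sigma$ delete that pair and append two zeros. The state is $(\xi^{(t)},g_t,\eta_t,f_t)\in\R^n\times\R^{2T}\times\R\times\R^2$, and
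\begin{align*}
\xi^{(t+1)}&=0,\qquad\eta_{t+1}=w_t,\\
\beta g_{t+1}&=\Sigma(O\xi^{(t)}+\beta g_t),\\
\beta f_{t+1}&=F(O\xi^{(t)}+\beta g_t)+(5\eta_t/3,0)+u_t .
\end{align*}
This plant is time invariant and $A$ is nilpotent. Take $x^\top Qx=\beta^2\|f\|^2$, $R=0$ and $\gamma=1+\beta$. With $\xi=\xi^{(0)}$, we have
\[
\beta f_{t+1}=y_t+u_t+\beta F\Sigma^tg_0 .
\]
The open-loop map from $(g_0,f_0)$ to $\mathbf z$ has norm $\beta$. Hence $\|\G\|\leq5+\beta\leq5\gamma$.

\emph{A cover gives a controller.} Consider the encoder that sends $s_t$ at each time $t<T$ and, at time $0$, also sends $\xi_i$ for each $i$ in a minimum cover. The right side of \eqref{eq:balance} is nonnegative on $\cN_t$. Lemma~\ref{lem:decoder} gives a causal $\Y'$ of rank at most $T+\nu$ with $\|\Y-\Y'\|\leq1$. The inputs $(u_t)_{t<T}=-\Y'\omega$ and $u_T=0$ correspond to a causal $\Phi_u$ of the same rank, and they achieve a gain of at most $1+\beta$. Thus the instance is feasible and
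\begin{equation}\label{eq:complete}
r^*\leq T+\nu .
\end{equation}

\emph{A controller bounds the cover.} Take a controller with $r$ transmissions and gain at most $(1+\beta)\gamma$. Set $g_0$, $f_0$ and $w_{T-1}$ to zero. All messages vanish on a subspace $\cN$ of inputs $\omega$, of dimension at least $n+T-r$.

For $\omega\in\cN$, the input $\Pi_t\omega$ produces $u_0=\dots=u_t=0$. The gain bound then shows that \eqref{eq:balance} is at least $-\delta\|\omega\|^2$. At $t=T-1$, this gives $\sum_ts_t^2\leq\delta\|\omega\|^2$. Since $\eta_t=(3s_t-5a_t)/4$,
\[
\|\omega\|^2\leq\|\xi\|^2+\tfrac98\delta\|\omega\|^2+\tfrac{75}{4}\|\xi\|^2,
\]
so $\|\omega\|^2\leq40\|\xi\|^2$. The map $\omega\mapsto\xi$ is therefore injective on $\cN$. By \eqref{eq:balance}, its image $\cN'$ satisfies, for every edge $\{i,j\}$,
\begin{equation}\label{eq:edge}
\xi_i\xi_j\leq10\delta\|\xi\|^2\quad\text{for all }\xi\in\cN' .
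\end{equation}

Let $\Lambda$ be the orthogonal projector onto $\cN'$, with columns $v_i$. We claim that its principal minor on each edge $\{i,j\}$ is at most $40\delta$. The minor is zero if $v_i$ and $v_j$ are dependent. Otherwise, let $\alpha$ be the angle between them. Applying \eqref{eq:edge} to $\xi=v_i/\|v_i\|+v_j/\|v_j\|$ gives $\|v_i\|\|v_j\|(1+\cos\alpha)\leq20\delta$. The minor equals $\|v_i\|^2\|v_j\|^2(1-\cos^2\alpha)$ and $\|v_i\|,\|v_j\|\leq1$, which proves the claim.

The determinantal measure of $\Lambda$ is a random set of exactly $\dim\cN'$ vertices, which contains any given pair with probability equal to the corresponding principal minor \cite{lyons}. On average, this set spans at most $60\delta n$ edges. Deleting one endpoint of each spanned edge leaves an independent set, so $n-\nu\geq\dim\cN'-60\delta n$. It follows that
\begin{equation}\label{eq:sound}
r\geq T+\nu-60\delta n .
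\end{equation}

If also $r\leq(1+\beta)r^*$, then \eqref{eq:complete}, \eqref{eq:sound} and $n\leq2\nu$ give
\[
\nu\leq r-T+60\delta n\leq(1+9\beta+120\delta)\nu .
\]
For small enough $\beta$, computing such an estimate is NP-hard.
\end{proof}

\begin{proof}[Proof of part 2]
Given a $k$-uniform hypergraph on $n$ vertices, take $T=0$, states and inputs in $\R^n$, $Q=0$, $R=I$ and $\gamma=1$. Then $\G=0$, and we can identify the closed-loop map with the matrix $\K$ in $u_0=\K x_0$. Let $\mathcal C$ consist of the diagonal matrices with entries in $[0,1]$ that sum to at least one on every hyperedge. Then $r^*=\nu$.

Suppose a controller with $r$ transmissions is within $\epsilon$ of some $\K\in\mathcal C$. At most $r$ diagonal entries of $\K$ exceed $\epsilon$. Since $\epsilon<1/k$, their indices form a cover. Thus $r\leq cr^*$ implies $\nu\leq r\leq c\nu$.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}

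We showed that the rank minimization problem of \cite{source} admits a tractable method with a guarantee. After a factor $1+\epsilon$ is conceded in the gain, the number of transmissions is within $O(\epsilon^{-1}\log\log\kappa)$ of the minimum. The main step is an encoder that looks ahead at doubly logarithmically many scales, each of which costs at most a constant times the optimum. For bounded $\kappa$ and fixed small $\epsilon$, the ratio is a constant that cannot be brought arbitrarily close to one unless $\mathrm{P}=\mathrm{NP}$.

Our constants are worst-case values, too large to be informative on small benchmarks, and we have not evaluated the method numerically. We do not know whether the factor $\log\log\kappa$ is necessary. Nor do we know whether the factor $1/\epsilon$, which is necessary with side constraints, can be reduced without them.

\begin{thebibliography}{99}
\bibitem{balaghi} M. H. Balaghi, D. J. Antunes, and W. P. M. H. Heemels, ``An L2-consistent data transmission sequence for linear systems,'' in \emph{IEEE Conf. on Decision and Control}, 2019.
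\bibitem{antunes} D. J. Antunes and J. P. Hespanha, ``Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control,'' arXiv:2310.17031, 2023.
\bibitem{lowrank} A. Aspeel, J. Nylof, J. S. Li, and N. Ozay, ``A low rank approach to minimize sensor-to-actuator communication in finite horizon output feedback,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{source} A. Aspeel, L. Bako, and N. Ozay, ``Minimal L2-consistent data-transmission,'' in \emph{IEEE Conf. on Decision and Control}, 2024, arXiv:2408.04012.
\bibitem{yang} M. Yang, J. Yu, and N. Ozay, ``Safe control of multi-agent systems with minimal communication,'' arXiv:2512.13021, 2025.
\bibitem{recht} B. Recht, M. Fazel, and P. A. Parrilo, ``Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,'' \emph{SIAM Rev.}, vol.~52, 2010.
\bibitem{tatikonda} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
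\bibitem{malik} V. Malik, V. Kostina, and B. Hassibi, ``Rate-cost trade-offs in $H_\infty$ control with initial state uncertainty,'' arXiv:2609.21270, 2026.
\bibitem{arveson} W. Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.
\bibitem{parrott} S. Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{J. Funct. Anal.}, vol.~30, 1978.
\bibitem{karnin} Z. Karnin and E. Liberty, ``Online PCA with spectral bounds,'' in \emph{Conf. on Learning Theory}, 2015.
\bibitem{cohen} M. B. Cohen, C. Musco, and J. Pachocki, ``Online row sampling,'' in \emph{APPROX/RANDOM}, 2016.
\bibitem{anderson} W. N. Anderson and R. J. Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, vol.~26, 1969.
\bibitem{alimonti} P. Alimonti and V. Kann, ``Some APX-completeness results for cubic graphs,'' \emph{Theoret. Comput. Sci.}, vol.~237, 2000.
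\bibitem{dinur} I. Dinur, V. Guruswami, S. Khot, and O. Regev, ``A new multilayered PCP and the hardness of hypergraph vertex cover,'' \emph{SIAM J. Comput.}, vol.~34, 2005.
\bibitem{lyons} R. Lyons, ``Determinantal probability measures,'' \emph{Publ. Math. IH\'ES}, vol.~98, 2003.
\end{thebibliography}

\end{document}
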